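# Memory Needed for Neuro-adaptive Cooperative Tracking of Higher-order Lipschitz Agents: The Exact Order and Its Collapse at a Critical Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a cooperative tracking controller must store when its feedback is limited. The agents have unknown Lipschitz dynamics, order $n\ge2$ and $P$ outputs, with $nP\ge3$. The leader is bounded, and its unknown input and the disturbances are at most $F\le1$. A controller of bandwidth $K$ rewrites a finite memory $K$ times per unit time. Between updates, its incremental gain near synchronization is at most $K$. It must synchronize the full state to ultimate accuracy $\Gamma F/K$, which is the best possible order. Here $\Gamma$ is a large fixed constant and $K$ exceeds a constant. For $K\le cF^{-(n-1)/n}$, the least memory has order $KF^{-\kappa}$ bits, where $\kappa=P(n+1)/2-1+1/n$, with an additional logarithmic factor when $P=1$. The lower bound covers every architecture and tuning law in this class, including centralized ones. It is attained on every leader-rooted digraph by a distributed neural controller that also enforces prescribed performance. At the top of this bandwidth range, order $F^{-P(n+1)/2}$ bits are needed. After a constant-factor increase in bandwidth, one neuron per node suffices.

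## I. Introduction

Teams of autonomous vehicles often have to follow a leader without accurate models of their own dynamics. Each vehicle can suppress the unknown dynamics by strong feedback, or learn and cancel them. Actuators and communication limit the first option, and the embedded computer limits the second.

Neuro-adaptive synchronization on digraphs was developed by Das and Lewis (2010) for first-order agents and by Zhang and Lewis (2012) for agents in Brunovsky form. Hashim, El-Ferik, and Lewis (2019) combined the latter design with the prescribed performance method of Bechlioulis and Rovithakis (2008). Their agents have unknown Lipschitz dynamics, and their leader has a bounded state and an unknown bounded input. The number of neurons is assumed to be sufficient but is not quantified. For a fixed coupling gain, the small-signal gain of their controller is inversely proportional to the final funnel width. With such barrier feedback, the network can be omitted altogether (Bechlioulis & Rovithakis, 2017). It is therefore natural to ask how much feedback a network can save, and how large it must be to do so.

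Network sizes in adaptive control are usually derived from uniform approximation. Examples are the lattices of Sanner and Slotine (1992) and, for smoother functions, the random features of Boffi, Tu, and Slotine (2022) and Lamperski and Lekang (2024). French, Szepesvári, and Rogers (1997) studied performance bounds as the model grows. All of these results are sufficient conditions. Lower bounds are known for approximating functions (DeVore, Howard, & Micchelli, 1989; Yarotsky, 2017; Cheng, Wang, & Wang, 2026) and dynamical systems (Pan, Hutter, & Bölcskei, 2024). In particular, describing a Lipschitz function on the unit cube of $\mathbb R^{nP}$ within $F$ takes order $F^{-nP}$ bits (Kolmogorov & Tikhomirov, 1959). These bounds do not transfer to a controller, which may probe the plant, forget and relearn, or never form a model. The limits of feedback found by Xie and Guo (2000) do concern all controllers, but they leave memory unrestricted.

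The present paper gives matching closed-loop bounds for full-state synchronization at the optimal order of accuracy, under the bandwidth model of Section III. To our knowledge, no such bounds were available. The exponent is $P(n+1)/2-1+1/n$ rather than $nP$, for two reasons. A bounded leader with a small input is confined to a thin box. Inside this box, only integrals of the nonlinearity along short and nearly predictable arcs affect the error. The proofs use several classical devices, which are credited where they occur.

Section II fixes the notation, and Section III states the problem. Section IV proves the lower bound. Section V constructs the network and the controller. Section VI evaluates the bounds in two cases, and Section VII concludes.

## II. Preliminaries

### A. Mathematical notation

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean or Frobenius norm. Distances are measured in the maximum norm. Throughout, $n\ge2$ and $d=nP\ge3$.

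A state is $x=(x^1,\dots,x^n)\in\mathbb R^d$, with blocks $x^j\in\mathbb R^P$. The first entries of $x^1$ and $x^2$ are denoted by $y(x)$ and $\dot y(x)$, and $\mathbf e_1$ is the first unit vector of $\mathbb R^P$. The shift $Sx=(x^2,\dots,x^n,0)$ satisfies $|e^{Ss}x|\le2|x|$ for $|s|\le1/2$.

Positive constants $c,C$ may change from line to line. They may depend on $n$, $P$, the graph, and the numbers $\mu,\ell$ introduced below. In Section IV and Corollary 1 they may also depend on $\Gamma$. They never depend on $F$ or $K$. We write $a\asymp b$ for $cb\le a\le Cb$.

### B. Basic graph theory

The $N$ nodes communicate over a fixed digraph with weights $a_{il}\ge0$ and Laplacian $L$. The pinning gains form $B=\operatorname{diag}(b_i)\ge0$. Every node is assumed to be reachable from the leader.

Then $H=(L+B)\otimes\mathbb I_P$ is a nonsingular M-matrix. Its off-diagonal entries are nonpositive, and it has the following properties (Berman & Plemmons, 1994, Ch. 6):

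- $-H$ is Hurwitz.
- Some positive vector $\nu$ satisfies $\nu^\top H=\mathbf 1^\top$.
- Some positive diagonal matrix $\mathcal D$ makes $\mathcal DH+H^\top\mathcal D$ positive definite.

## III. Problem Formulation with Limited Bandwidth and Memory

The nodes $i=1,\dots,N$ and the leader obey

$$\dot x_i^j=x_i^{j+1}\quad(j<n),\qquad \dot x_i^n=f_i(x_i)+u_i+w_i(t),\tag{1}$$

$$\dot x_0^j=x_0^{j+1}\quad(j<n),\qquad \dot x_0^n=f_0(t).\tag{2}$$

This is the model of Hashim et al. (2019), with the known input matrix absorbed into $u_i$ and the disturbance $w_i$ displayed. Put $X=(x_0,\dots,x_N)$, $z_i=x_i-x_0$ and $z=(z_1,\dots,z_N)$.

**Assumption 1.** For given $\mu>0$ and $0<F\le1$:

1. Each $f_i$ is $\mu$-Lipschitz, $|f_i(0)|\le\mu$, and $|x_i(0)|\le1$.
2. The leader satisfies $|x_0(t)|\le1$ for all $t\ge0$.
3. The signals $f_0$ and $w_i$ are measurable and bounded by $F$.

Data satisfying Assumption 1 are called *admissible*. The controller does not know $f_i$, $f_0$ or $w_i$.

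### A. Controllers and performance

Let $K\ge4$ and $h=1/K$. The times $t_k=kh$ are called *ticks*, and $I_k=[t_k,t_{k+1}]$. For a fixed $\Gamma\ge1$, the prescribed accuracy is

$$\rho=\Gamma F/K.$$

**Definition 1.** A controller with *memory $M$* holds a word $\mathsf M_k\in\{0,1\}^M$ at each tick, starting from a fixed word. It acts by

$$u(t)=\mathcal U_k\big(\mathsf M_k,t,X|_{[t_k,t]}\big)\quad(t_k\le t<t_{k+1}),\qquad \mathsf M_{k+1}=\mathcal V_k\big(\mathsf M_k,X|_{I_k}\big).$$

The input is measurable in $t$. For admissible data, the closed loop must have a global solution that is unique on every interval $[0,T]$.

The controller has *bandwidth $K$* if, for each word,

$$|u(t)-u'(t)|\le K\max_{I_k}|X-X'|\qquad(t_k\le t<t_{k+1})\tag{3}$$

whenever the records $X,X'$ on $I_k$ have the same initial value, obey $\dot x_i^j=x_i^{j+1}$ for $j<n$, and stay in the region $|z|\le3\rho$.

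**Definition 2.** A controller *synchronizes* the network if $\limsup_{t\to\infty}|z(t)|\le\rho$ for all admissible data.

**Remark 1.** Memory means what is carried from one period to the next. The fixed program and the computations within a period are free. The controller may be centralized and time-varying, and it may depend discontinuously on the word and on $X(t_k)$. It may also use unbounded barrier gains outside $|z|\le3\rho$. Thus any well-posed adaptive law that satisfies (3) is covered, provided its states are stored with finite precision at the ticks.

### B. The region occupied by the leader

Define

$$\omega=F^{1/n},\qquad \Lambda=\frac{\omega h}{F}=\frac{F^{-(n-1)/n}}{K},\qquad \kappa=\frac{P(n+1)}2-1+\frac1n\ \ge\ \frac43,$$

and, for $\Lambda\ge2$,

$$m=\begin{cases}KF^{-\kappa}\log\Lambda,&P=1,\\ KF^{-\kappa},&P\ge2.\end{cases}\tag{4}$$

The next lemma is the Landau–Kolmogorov inequality. It shows that $\Lambda$ is, up to a constant, the largest distance the leader can travel in one period, measured in units of $F$.

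**Lemma 1.** There is $C_0=C_0(n)$ such that every admissible leader stays in the box

$$\mathcal B=\{x:\ |x^j|\le C_0\omega^{j-1},\ j=1,\dots,n\}.$$

Moreover,

$$|x_0(t+s)-e^{Ss}x_0(t)|\le F\qquad(0\le s\le h).\tag{5}$$

**Proof.** The function $\tau\mapsto x_0^1(t+\tau/\omega)$ and its $n$th derivative are bounded by 1. Its Taylor polynomial of degree $n-1$ at 0 is therefore bounded by 2 on $[0,1]$. By equivalence of norms, the coefficients are bounded in terms of $n$. Variation of constants bounds the left side of (5) by $2Fh\le F$. ∎

## IV. A Lower Bound for All Controllers

### A. Arcs that the leader can visit

For $\xi\in\mathbb R^d$, let $\gamma_\xi=\{e^{Ss}\xi:0\le s\le h/2\}$. We need many separated arcs, each of which the leader can approach from the side of smaller $y$.

**Lemma 2.** Fix $R\ge1$. If $\Lambda$ is large enough in terms of $R,n,P$, there is a finite set $\Xi$ with $\#\Xi\ge c_Rm$ and the following properties.

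1. The arcs $\gamma_\xi$, $\xi\in\Xi$, are more than $2RF$ apart. On $\gamma_\xi$ one has $y\ge y(\xi)>RF$.
2. For each $\xi\in\Xi$, there is a compactly supported solution of (2) on $\mathbb R$ with $|x_0|\le1$, $|f_0|\le F$, $x_0(0)=\xi$, and
$$y(x_0(t))\le y(\xi)-2RF\qquad(t\le-h/2).$$

**Proof.** *Leaders.* Fix a smooth cutoff $0\le\varphi\le1$, supported in $[-1/2,1/2]$ and equal to 1 near 0. Consider

$$q(\tau)=a(1-\tau^2)\mathbf e_1+\sum_{j=0}^{n-1}\theta_j\tau^j,\qquad \theta_j\in\mathbb R^P,\quad|\theta_j|\le a^2.$$

Choose the constant $a>0$ small. Then all derivatives of $\varphi q$ of order at most $n$ are bounded by 1. Also, the first component $q_1$ is concave and at least $a/2$ on $[-1/2,1/2]$.

The leaders $x_0^1(t)=(\varphi q)(\omega t)$ satisfy $|x_0|\le1$ and $|f_0|\le F$. Their states at $t=0$ fill a box $\mathcal B_0$ whose sides in block $j$ have length $\asymp\omega^{j-1}$. Its second block is $[-a^2\omega,a^2\omega]^P$.

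Suppose $\xi=x_0(0)$ has $\dot y(\xi)\ge\sigma>0$. On $[-1/2,0]$, concavity gives $0<q_1(\tau)\le y(\xi)+\sigma\tau/\omega$. Since $0\le\varphi\le1$, and $\varphi$ vanishes to the left of this interval,

$$y(x_0(t))\le y(\xi)-\sigma h/2\qquad(t\le-h/2).\tag{6}$$

*Speeds.* Use the values $\sigma=4^{-r}a^2\omega/2$. For $P\ge2$, take only $r=0$. For $P=1$, take all integers $0\le r\le(2n)^{-1}\log_4\Lambda$. Because $\omega\le\Lambda^{-1/n}$, each of these values satisfies

$$\sigma/\omega^2\ge c\Lambda^{1/(2n)},\qquad \sigma h/F\ge c\Lambda^{3/4}.\tag{7}$$

Thus (6) gives property 2 for large $\Lambda$. Likewise $y(\xi)\ge a/2>RF$, since $F\le1/\Lambda$.

*Packing.* Let $\mathcal B_\sigma=\{\xi\in\mathcal B_0:\sigma\le\dot y(\xi)\le2\sigma\}$. Its volume is at least $c\sigma\omega^{Pn(n-1)/2-1}$. On this set $|S\xi|\le C\sigma$. This follows from $\sigma\asymp\omega$ if $P\ge2$, and from (7) if $P=1$.

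Choose a maximal set $\Xi_\sigma\subset\mathcal B_\sigma$ whose arcs are more than $2RF$ apart. By maximality, each point of $\mathcal B_\sigma$ lies within $4RF$ of a curve $\{e^{Ss}\xi:|s|\le h/2\}$ with $\xi\in\Xi_\sigma$. Such a curve has length at most $C\sigma h$. By (7), its $4RF$-neighborhood has volume at most $C_R\sigma hF^{d-1}$. Hence

$$\#\Xi_\sigma\ge c_RK\omega^{Pn(n-1)/2-1}F^{1-d}=c_RKF^{-\kappa}.$$

Along an arc starting in $\mathcal B_\sigma$, the coordinate $\dot y$ changes by at most $C\omega^2\le\sigma/8$. So $y$ increases along the arc. Also, arcs belonging to speeds $\sigma<\sigma'$ differ in $\dot y$ by more than $\sigma>2RF$. The union of the sets $\Xi_\sigma$ therefore has all the required properties. ∎

### B. The memory bound

**Theorem 1.** For every fixed $\Gamma\ge1$ there are $\Lambda_0,c>0$ with the following property. If $\Lambda\ge\Lambda_0$, every controller of bandwidth $K$ that synchronizes (1)–(2) under Assumption 1 has memory $M\ge cm$.

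**Proof.** Apply Lemma 2 with $R=4\Gamma+3+20\Gamma/\mu$. For each $A\subset\Xi$, define

$$f_A(x)=\mu\,\mathbf e_1\sum_{\xi\in A}\big(RF-\operatorname{dist}(x,\gamma_\xi)\big)_+ .$$

The summands have disjoint supports, so $f_A$ is $\mu$-Lipschitz. Also $f_A(0)=0$. Plant $A$ has $f_1=f_A$, all other $f_i=0$, and zero initial states.

*Step 1: reaching the steady state.* A *history* is an admissible pair $(x_0,w)$ on $[0,T]$, where $T$ is a tick and $x_0(0)=x_0(T)=0$. Histories can be concatenated. Call a history *locking* for plant $A$ if, in every history extending it, $|z(t)|\le2\rho$ at all times $t\ge T$. This adapts the locking sequences of Blum and Blum (1975).

Each plant has a locking history. Otherwise we could extend repeatedly, each time producing a value $|z|>2\rho$ and then adding a period of rest. The resulting admissible data would give $\limsup|z|\ge2\rho$, contrary to Definition 2.

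Extensions of locking histories are locking. By appending zeros, we obtain locking histories of one common length $T$ for all the plants.

*Step 2: removing information stored in the physical state.* Fix a plant. Let $\bar x_i,\bar u_i$ be its response on $[T,T+h]$ to $x_0=0$ and $w=0$. Put $\delta=c_0Fh^n$, with $c_0$ small.

For each node, choose a Hermite polynomial $\pi_i$ of degree at most $2n-1$ as follows. Its jet $(\pi_i,\dots,\pi_i^{(n-1)})$ vanishes at $T$. At $T+h$, adding the jet moves $\bar x_i(T+h)$ to a nearest point of $\delta\mathbb Z^d$. Rescaling to a unit interval gives

$$|\pi_i^{(j)}|\le C\delta h^{-j}\qquad(0\le j\le n).$$

Let $x_i$ be $\bar x_i$ plus this jet. Then $|x_i-\bar x_i|\le Cc_0Fh\le\rho$, so (3) applies. Let $u$ be the input that the controller assigns to the new record. That record solves (1) with

$$w_i=\pi_i^{(n)}-\big(f_i(x_i)-f_i(\bar x_i)\big)-(u_i-\bar u_i).$$

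For small $c_0$, we have $|w_i|\le Cc_0F(1+\mu h+Kh)\le F$.

Each plant thus has a locking history of length $T+h$ that leaves all node states on the grid and within $2\rho$ of zero. There are at most $(Ch^{1-n})^{Nd}\le K^C$ such configurations.

*Step 3: distinguishing two plants.* Suppose that plants $A\ne A'$ end these histories with the same configuration and the same word. Choose $\xi$ in the symmetric difference of $A$ and $A'$ with least $y(\xi)$, say $\xi\in A$. By Lemma 2(1),

$$f_A=f_{A'}\quad\text{on the half-space }\{y\le y(\xi)-RF\}.\tag{8}$$

Extend both histories with $w=0$ and with the leader of Lemma 2(2). Shift this leader so that it starts after $T+h$ and reaches $\xi$ at $t^*=t_k+h/2$ for some $k$. Both responses satisfy $|z|\le2\rho\le RF$.

On $[T+h,t_k]$, node 1 of plant $A$ therefore stays in the half-space (8). The response of plant $A$ on this interval also solves the equations of plant $A'$. By uniqueness, the two runs have the same state and word at $t_k$. Hence (3) gives, during this period,

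$$|u-u'|\le4K\rho=4\Gamma F.$$

For $0\le s\le h/2$, (5) places both $x_1(t^*+s)$ and $x_1'(t^*+s)$ within $(2\Gamma+1)F$ of $e^{Ss}\xi$. At that point $f_A-f_{A'}=\mu RF\mathbf e_1$. Over this half-period, the first entry of $x_1^n-(x_1')^n$ thus increases by at least

$$\frac{Fh}{2}\big[\mu(R-4\Gamma-2)-4\Gamma\big]>8\Gamma Fh=8\rho.$$

This is impossible, because that entry stays in $[-4\rho,4\rho]$.

Consequently $2^{\#\Xi}\le2^MK^C$, which gives $M\ge cm-C\log K$. Since $m\ge K\Lambda$ for large $\Lambda$, the last term is absorbed by increasing $\Lambda_0$. ∎

**Remark 2.** For $K\ge\mu$, no amount of memory improves the order $F/K$ of the accuracy. Let $\rho>0$ be arbitrary in Definitions 1 and 2. After a locking history, compare $w_1=F\mathbf e_1$ with $w_1=-F\mathbf e_1$ for one period. By (3), $2Fh\le4\rho+4(K+\mu)\rho h$, so $\rho\ge F/(6K)$.

## V. Neural Approximation and Distributed Control in Prescribed Performance

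### A. Neural approximations

Assume $\Lambda\ge2$ in this subsection. We first find a small set from which the free flow reaches all of $\mathcal B$ within one period.

**Lemma 3.** There is a set $\Sigma\subset2\mathcal B$ such that every $x\in\mathcal B$ equals $e^{Ss}\xi$ for some $\xi\in\Sigma$ and $s\in[0,h]$. For $F\le\epsilon\le1$, the set $\Sigma$ contains an $\epsilon$-net of at most $Cm(F/\epsilon)^\kappa$ points.

**Proof.** If $Sx=0$, take $\xi=x$. Otherwise choose an integer power of two $\sigma$ with $\sigma\le|Sx|<2\sigma$, and a scalar coordinate $a$ with $|(Sx)_a|=|Sx|$. For $0\le s\le h$,

$$|Se^{-Ss}x-Sx|\le(e^{1/4}-1)|Sx|\le|Sx|/2.$$

Coordinate $a$ of $e^{-Ss}x$ therefore moves monotonically with speed at least $\sigma/2$. It meets the lattice $(\sigma h/2)\mathbb Z$ at some $s\le h$. Take $\xi=e^{-Ss}x$ at that time. Then $\xi\in2\mathcal B$ and $|S\xi|\le3\sigma$. Let $\Sigma$ consist of all points chosen in this way.

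It suffices to cover $\Sigma$ by cubes of side $\epsilon$ and pick a point of $\Sigma$ in each cube that meets it. Put

$$Q(\epsilon)=\epsilon^{-P}\max(1,\omega/\epsilon)^{P-1}\prod_{j=2}^{n-1}\max(1,\omega^j/\epsilon)^P.$$

First consider the rest points and the points with $\sigma\le\epsilon/h$. They satisfy $|\dot y(\xi)|\le3\epsilon/h$, so this coordinate needs $CK$ intervals. The other coordinates together need $CQ(\epsilon)$ cubes. This part of $\Sigma$ is covered by $CKQ(\epsilon)$ cubes.

Now fix $a$ and $\sigma\in(\epsilon/h,C_0\omega]$. The coordinates range over intervals of length $C$ in block 1, $C\sigma$ in block 2, and $C\omega^{j-1}$ in block $j\ge3$. Ignoring the lattice, we would need at most

$$CQ(\epsilon)(\sigma/\epsilon)(\sigma/\omega)^{P-1}$$

cubes. If $a$ lies in block $j$, then $\sigma\le C_0\omega^j$, so the length listed for this coordinate is at least $c\sigma$. Counting its lattice values instead of intervals multiplies the bound by $C\epsilon/(\sigma h)$. The result is $CKQ(\epsilon)(\sigma/\omega)^{P-1}$.

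Sum over $a$ and $\sigma$. For $P\ge2$ the sum is geometric, and for $P=1$ it has at most $C\log\Lambda$ terms. The total is at most $CmF^\kappa Q(\epsilon)$.

Finally, $\log Q$ is convex in $\log(1/\epsilon)$, with $Q(1)=1$ and $Q(F)=F^{-\kappa}$. Hence $Q(\epsilon)\le\epsilon^{-\kappa}$ on $[F,1]$. ∎

The network expands $f$ along arcs issuing from $\Sigma$. As in sparse grids (Smolyak, 1963), fine resolution along an arc is paired with coarse resolution across arcs.

Use the Haar functions $\chi$ on $[0,2h]$, with values $\pm1$ on their supports. Level 0 consists of the constant 1. Level $j\ge1$ consists of $2^{j-1}$ functions with disjoint supports. Put

$$J=\lfloor\log_2(1/F)\rfloor,\qquad \epsilon_j=2^{7j/8}F\quad(0\le j\le J).$$

Let $\Sigma_j$ be the $\epsilon_j$-net of Lemma 3, with a nearest-point map $\Pi_j$. For each $\chi$ of level $j\le J$ and each $\zeta\in\Sigma_j$, introduce the neuron

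$$\phi_{\chi,\zeta}(\xi,s)=\chi(s)\,\mathbf 1\{\Pi_j\xi=\zeta\}.$$

Stack these into $\phi(\xi,s)\in\mathbb R^v$. One neuron per level is active, so $\|\phi\|^2\le J+1$.

**Lemma 4.** The number of neurons satisfies $v\le Cm$. There is a set $\mathcal W$ of at most $2^{Cm}$ matrices in $\mathbb R^{v\times P}$, with entries bounded by $C$, that has the following property. For each admissible $f$, some $W\in\mathcal W$ satisfies

$$\Big|\int_I\big[f(e^{Ss}\xi)-W^\top\phi(\xi,s)\big]\,ds\Big|\le C_1hF\tag{9}$$

for all $\xi\in\Sigma$ and all intervals $I\subset[0,2h]$. The constant $C_1$ depends only on $n$ and $\mu$.

**Proof.** Since $7\kappa/8\ge7/6$,

$$v\le\sum_j2^j\,\#\Sigma_j\le Cm\sum_j2^{j(1-7\kappa/8)}\le Cm.\tag{10}$$

Let $\alpha_\chi(\xi)$ be the mean of $\chi(s)f(e^{Ss}\xi)$ over the support of $\chi$. This Haar coefficient is bounded by $C$ and is $2\mu$-Lipschitz in $\xi$. Let the row of $W$ indexed by $(\chi,\zeta)$ be $\alpha_\chi(\zeta)$ rounded to $\epsilon_j\mathbb Z^P$. The network then reproduces each coefficient of level $j$ within $(2\mu+1)\epsilon_j$.

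At each level, at most two Haar functions have a nonzero integral over $I$. Each such integral is at most $2h2^{-j}$ in size. The coefficient errors therefore contribute at most $ChF\sum_j2^{-j/8}$ to (9).

The remainder of the Haar expansion after level $J$ is bounded by $C$. It has mean zero on each dyadic cell of length $2h2^{-J}\le4hF$. Only the two cells at the ends of $I$ contribute, which proves (9).

It remains to count the matrices $W$ that can arise. We use the chaining argument of Kolmogorov and Tikhomirov (1959). Fix $\chi$ of level $j$. Take the nets of Lemma 3 with radii $2^r\epsilon_j\le1$, $r\ge0$, and on each net round $\alpha_\chi$ to multiples of its radius.

On the coarsest net, each rounded value has at most $C$ possibilities. On any other net, each value has at most $C$ possibilities once the value at the nearest point of the next coarser net is known. The logarithm of the number of tables for $\chi$ is thus at most

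$$Cm\sum_{r\ge0}2^{-\kappa(r+7j/8)}.$$

Summing over $\chi$ as in (10) gives $\log\#\mathcal W\le Cm$. ∎

### B. Neuro-adaptive control design

Fix a decay rate $\ell>0$. Node $i$ forms its local error and metric error,

$$e_i=\sum_la_{il}(x_i-x_l)+b_i(x_i-x_0),\qquad E_i=\Big(\frac d{dt}+\ell+1\Big)^{n-1}e_i^1.$$

The latter is a linear function of $e_i$, so $|E|\le C_E|z|$ for a constant $C_E$. Define

$$K_1=\frac K{2C_E},\qquad \varrho(t)=C_E\big(3e^{-\ell t}+6\rho\big),\qquad \beta(s)=\operatorname{sgn}(s)\frac{(2|s|-1)_+}{1-|s|}\quad(|s|<1).$$

With $\beta$ acting entrywise, the control signal is

$$u_i=-K_1E_i-\beta(E_i/\varrho)-\hat f_i(t).\tag{11}$$

Placing the barrier on the filtered error follows Bechlioulis and Rovithakis (2017). A safeguard that stays inactive near the reference while a learner operates appears in Lanza et al. (2024).

On each period, the signal $\hat f_i$ will be determined by the stored word and $x_i(t_k)$. The barrier vanishes when $|z|\le3\rho$, so (11) has bandwidth $K$.

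Put $g_i=f_i(x_i)+w_i-\hat f_i$. For $t\in I_k$, node $i$ can compute the residual

$$r_i(t)=x_i^n(t)-x_i^n(t_k)-\int_{t_k}^t(u_i+\hat f_i)\,ds=\int_{t_k}^tg_i\,ds.$$

**Lemma 5.** Let Assumption 1 hold and let the signals $\hat f_i$ be bounded. Then the closed loop has a unique global solution, and

$$|E(t)|<\varrho(t),\qquad |z(t)|\le C(e^{-\ell t}+\rho)\qquad(t\ge0).\tag{12}$$

Moreover, for each $C_2$ there are $\Gamma_0,K_0$ with the following property. If $\Gamma\ge\Gamma_0$, $K\ge K_0$ and

$$\limsup_{k\to\infty}\max_{I_k}|r|\le C_2h(F+\rho),\tag{13}$$

then $\limsup|z|\le\rho$.

**Proof.** The first $n-1$ blocks of the errors $z_i$ form the state of a linear filter driven by $H^{-1}E$, with all poles at $-(\ell+1)$. The last block is a linear function of this state and $E$. Hence the second bound in (12) holds as long as the first does. For a global solution we also obtain

$$\limsup|z|\le C\limsup|E|.\tag{14}$$

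For a constant matrix $G$, and with $\underline f_0=\mathbf 1\otimes f_0$,

$$\dot E=-K_1HE-H\beta+H(g-\underline f_0)+Gz.\tag{15}$$

Put $\eta=E/\varrho$, so that $|\eta(0)|\le2/3$. While $|\eta|<1$, the vector $\varrho\dot\eta+H\beta(\eta)$ is bounded. The function

$$V=\sum_a\mathcal D_{aa}\int_0^{\eta_a}\beta(s)\,ds$$

therefore satisfies $\varrho\dot V\le-c\|\beta\|^2+b\|\beta\|$ for some finite $b$. So $\dot V$ is bounded above. As $V$ diverges when $|\eta|\to1$, the boundary is not reached in finite time. This proves existence and (12). Uniqueness follows from local Lipschitz continuity on each period.

Now assume (13), and let

$$\dot{\bar E}=-K_1H\bar E+H(g-\underline f_0)+Gz,\qquad\bar E(0)=0.$$

Apply variation of constants, and integrate the $g$-term by parts on each period. Since $-H$ is Hurwitz and $K_1h$ is a constant, period $l$ contributes at most $Ce^{-c(k-l)}\max_{I_l}|r|$ at times in $I_k$. By (12), the other inputs ultimately contribute at most $C(F+\rho)/K_1$. Thus

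$$\limsup|\bar E|\le Ch(F+\rho)=C(\Gamma^{-1}+K^{-1})\rho,\tag{16}$$

where $C$ does not depend on $\Gamma$. For large $\Gamma_0$ and $K_0$, we eventually have $|\bar E|<\varrho/2$.

The difference $\Delta=E-\bar E$ obeys $\dot\Delta=-H\upsilon$, where $\upsilon=K_1\Delta+\beta$. If $\beta_a\ne0$, then $|E_a|>\varrho/2$. At late times, $\beta_a$ then has the sign of $\Delta_a$. So $\upsilon_a$ has the sign of $\Delta_a$, and $|\upsilon_a|\ge K_1|\Delta_a|$. Because the off-diagonal entries of $H$ are nonpositive, almost everywhere

$$\frac d{dt}\sum_a\nu_a|\Delta_a|\le-\sum_{a,b}\nu_aH_{ab}|\upsilon_b|\le-K_1\sum_b|\Delta_b|.$$

Hence $\Delta\to0$. After increasing $\Gamma_0$ and $K_0$ if necessary, (14) and (16) give $\limsup|z|\le\rho$. ∎

It remains to choose $\hat f_i$ so that (13) holds.

**The case $\Lambda\ge2$.** On each period, node $i$ carries out the following steps.

*Step 1.* Clip $x_i(t_k)$ coordinatewise to $\mathcal B$. Write the result as $e^{Ss}\xi$ by Lemma 3.

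*Step 2.* Set $\bar x_i(t)=e^{S(s+t-t_k)}\xi$ and $\phi_i(t)=\phi(\xi,s+t-t_k)$. Apply (11) with $\hat f_i=\hat W_i^\top\phi_i$.

*Step 3.* At the end of the period, compute

$$D_i=\max_{I_k}|x_i-\bar x_i|,\qquad\Theta_i=h\big[(C_1+1)F+\mu D_i\big].$$

Keep the weights if $\max_{I_k}|r_i|\le\Theta_i+hF$.

*Step 4.* Otherwise, update the weights by one of two laws, chosen in advance.

- *Gradient law* (initially $\hat W_i=0$). Choose $t\in I_k$ and a component $p$ with $|r_i^p(t)|>\Theta_i+hF$. Put $\psi=\int_{t_k}^t\phi_i$. Add
$$\frac{F}{h(J+1)}\operatorname{sgn}\big(r_i^p(t)\big)\,\psi$$
to column $p$. Then round that column to multiples of $\delta_W=c_1F^2/(v(J+1))$, where $c_1$ is a small constant.
- *List law* (initially the first element of $\mathcal W$). Move to the next element in a fixed ordering of $\mathcal W$.

The first law is a finitely convergent algorithm of the kind introduced by Yakubovich (1966). The second is a switching search as in Fu and Barmish (1986).

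**The case $\Lambda<2$.** Use a single constant neuron, with initial weight zero. Its next weight is the mean of $f_i(x_i)+w_i$ over the current period, clipped to $[-2\mu,2\mu]^P$ and rounded to $F\mathbb Z^P$. This mean is available from $r_i(t_{k+1})$. The rule is the time-delay estimate of Youcef-Toumi and Ito (1990).

**Theorem 2.** There are $\Gamma_0,K_0$ such that the following holds under Assumption 1, for $\Gamma\ge\Gamma_0$ and $K\ge K_0$. The distributed controller (11) has bandwidth $K$, synchronizes the network, and satisfies the prescribed performance bounds (12). Its barrier term vanishes after a finite time. Furthermore:

1. If $\Lambda\ge2$, each node uses at most $Cm$ neurons.
   - Under the list law, the total memory is at most $Cm$ bits.
   - Under the gradient law, each weight takes $O(\log(1/F))$ bits, and there are at most $CmF^{-2}\log(1/F)$ updates.
2. If $\Lambda<2$, each node uses one neuron and $O(\log(2/F))$ bits.

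**Proof.** Let $\Lambda\ge2$. Take $W_i\in\mathcal W$ satisfying (9) for $f_i$, and put $\tilde W_i=W_i-\hat W_i$. We have

$$g_i=\big[f_i(x_i)-f_i(\bar x_i)\big]+w_i+\big[f_i(\bar x_i)-W_i^\top\phi_i\big]+\tilde W_i^\top\phi_i.$$

Integration gives

$$\Big|r_i(t)-\tilde W_i^\top\int_{t_k}^t\phi_i\Big|\le\Theta_i.\tag{17}$$

By (17), the list law never leaves $W_i$. It therefore makes finitely many updates. It stores only an index into $\mathcal W$.

At an update of the gradient law, (17) shows that column $p$ of $\tilde W_i$ has inner product greater than $hF$ with $\operatorname{sgn}(r_i^p(t))\psi$. Also $\|\psi\|^2\le h^2(J+1)$. Before rounding, $\|\tilde W_i\|^2$ thus decreases by at least

$$\frac{2F^2}{J+1}-\frac{F^2}{J+1}=\frac{F^2}{J+1}.$$

Initially $\|\tilde W_i\|^2\le Cv$. While this bound holds, rounding adds at most $Cv\delta_W$, which is at most $F^2/(2(J+1))$ for small $c_1$. By induction the bound persists, and there are at most $Cv(J+1)F^{-2}$ updates.

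The weights are multiples of $\delta_W$ bounded by $C\sqrt v$. Since $\Lambda\ge2$ implies $K\le1/F$, each weight takes $O(\log(1/F))$ bits.

Under either law, $\hat f_i$ is bounded, so (12) holds. After the last update, $\max_{I_k}|r_i|\le\Theta_i+hF$. Clipping is nonexpansive and fixes $x_0(t_k)$, so (5) gives

$$D_i\le3\max_{I_k}|z|+F.$$

Together with (12), this proves (13), with $C_2$ independent of $\Gamma$.

Now let $\Lambda<2$, so that $\omega h<2F$. Again $\hat f_i$ is bounded and (12) holds. By Lemma 1, the leader moves by at most $C\omega h\le CF$ on $I_k\cup I_{k+1}$. On this interval, $f_i(x_i)+w_i$ therefore lies within $C(F+\max|z|)$ of $f_i(x_0(t_k))$. The latter belongs to $[-2\mu,2\mu]^P$, so the clipped and rounded mean obeys a bound of the same form. Hence $|g_i|\le C(F+\max|z|)$ on $I_{k+1}$, and (13) follows.

In both cases, Lemma 5 gives $\limsup|z|\le\rho$. In particular, eventually $|z|\le3\rho$, and the barrier vanishes. ∎

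The two theorems can be restated in terms of the prescribed accuracy.

**Corollary 1.** Fix $\Gamma\ge\Gamma_0$. For small $\rho$ and $K\ge K_0$, let Assumption 1 hold with $F=K\rho/\Gamma\le1$. Put

$$K_*=\rho^{-(n-1)/(2n-1)}.$$

1. If $K\le cK_*$, the least memory of a synchronizing controller of bandwidth $K$ has order $K^{1-\kappa}\rho^{-\kappa}$, multiplied by $\log(K_*/K)$ when $P=1$. At $K=cK_*$, it has order $\rho^{-Pn(n+1)/(4n-2)}$.
2. If $K\ge CK_*$, one neuron per node and $O(\log(1/\rho))$ bits suffice.

**Proof.** We have $\Lambda\asymp(K_*/K)^{(2n-1)/n}$. Substitute into (4), and apply Theorems 1 and 2. At $K=cK_*$, one has $m\asymp F^{-P(n+1)/2}$ and $F\asymp\rho^{n/(2n-1)}$. ∎

**Remark 3.** For $\Lambda\ge\Lambda_0$, Theorem 1 shows that a synchronizing controller whose memory consists of weights of $O(\log(1/F))$ bits needs at least $cm/\log(1/F)$ of them. This includes deep networks with tuned hidden layers. The gradient law is thus optimal in size up to one logarithm. The list law attains the optimal number of bits, but may need exponentially many updates.

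### C. Output performance alone

Theorem 1 concerns full-state synchronization. For second-order agents, less memory suffices if only the outputs must be accurate and large, fast open-loop inputs are acceptable. The mechanism is dither (Zames & Shneydor, 1976), used here to keep the velocity near a finite set.

**Proposition 1.** Let $n=2$, $P\ge2$ and $\Lambda\ge2$, and let $\Gamma$ and $K$ exceed suitable constants. There is a distributed controller with $O(F^{-P})$ bits for which $\limsup|x_i^1-x_0^1|\le2\rho$ under Assumption 1. It adds an open-loop dither $\vartheta_i$, chosen at each tick. It satisfies (3) when the region $|z|\le3\rho$ is measured in the states $\check x_i=x_i-(\vartheta_i,\dot\vartheta_i)$.

**Proof.** At $t_k$, clip $x_i(t_k)$ to $[-1,1]^{2P}$. Let $\bar x_i(t)$ be the free arc from the clipped point. Its velocity $\bar x_i^2$ is constant.

Choose a smooth $\vartheta_i$ on $I_k$ that vanishes with its derivative at both ends and satisfies $|\vartheta_i|\le Fh$ and $|\dot\vartheta_i|\le3$. Require also that

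$$\bar x_i^2+\dot\vartheta_i\in\{-2,2\}^P$$

outside a set of measure $Fh$. It suffices to take each component of $\dot\vartheta_i$ to be a fast zero-mean rectangular wave with short smoothed edges.

Add $\ddot\vartheta_i$ to the input, and run (11) and the list law on the states $\check x_i$. These states equal $x_i$ at the ticks. They obey (1) with the nonlinearity $f_i(\check x_i+(\vartheta_i,\dot\vartheta_i))$, which is still $\mu$-Lipschitz in $\check x_i$ and bounded on bounded sets.

Partition $[-2,2]^P$ into $O(F^{-P})$ cubes of side at most $F$. Use one neuron for each cube and each vertex in $\{-2,2\}^P$. It is active when $\bar x_i^1(t)$ lies in that cube and $\bar x_i^2+\dot\vartheta_i(t)$ equals that vertex. As ideal weights, take the values of $f_i$ at the corresponding cube centers and vertices, rounded to $F\mathbb Z^P$.

Along the dithered arc, the approximation error is $O(F)$ outside a set of measure $Fh$, and $O(1)$ on that set. So the analogue of (9) holds. The chaining count of Lemma 4 gives $2^{O(F^{-P})}$ possible weight matrices.

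The proofs of Lemma 5 and Theorem 2 now apply to $\check x_i$ and give $\limsup|\check x_i-x_0|\le\rho$. Since $|\vartheta_i|\le\rho$, the output bound follows. Records with the same initial value receive the same dither, which gives (3). ∎

## VI. Examples

We evaluate Corollary 1 for the orders and dimensions of the two problems in Hashim et al. (2019). The figures are worst-case orders over the Lipschitz class as $\rho\to0$, with $F=K\rho/\Gamma$. They do not describe the particular plants simulated there.

**Problem 1** has third-order single-output agents. **Problem 2** has second-order agents with two outputs.

| Quantity | Problem 1 | Problem 2 |
|---|---|---|
| Bits for uniform approximation on the unit cube, fixed $K$ | $\rho^{-3}$ | $\rho^{-4}$ |
| Least memory, fixed $K$ | $\rho^{-4/3}\log(1/\rho)$ | $\rho^{-5/2}$ |
| Critical bandwidth $K_*$ | $\rho^{-2/5}$ | $\rho^{-1/3}$ |
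| Least memory at $K=cK_*$ | $\rho^{-6/5}$ | $\rho^{-2}$ |
| Neurons per node sufficient at $K=CK_*$ | 1 | 1 |

In Problem 1, a single neuron works at bandwidth of order $\rho^{-2/5}$, whereas a barrier design with fixed coupling gain has gain of order $\rho^{-1}$. A memory of $o(\rho^{-6/5})$ bits can reduce the bandwidth further by at most a constant factor. In Problem 2, Proposition 1 lowers the fixed-bandwidth memory from order $\rho^{-5/2}$ to $O(\rho^{-2})$ when velocities need not synchronize.

## VII. Conclusion

The memory needed for full-state cooperative tracking at accuracy of order $F/K$ has been determined up to constants below the critical bandwidth. The result holds for Lipschitz agents with $n\ge2$ and $nP\ge3$, and for the controllers of Definition 1. A distributed network with linear weights attains the bound while respecting a prescribed performance funnel. Above the critical bandwidth, one neuron per node is enough.

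Matching bounds for scalar second-order agents remain open, as does the exact memory for output performance alone. Measurement noise, input saturation and unknown input functions are further directions for study.
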